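# Inertial dynamics with implicit Newton-like damping in Banach spaces: exact range of the parameters and exact worst-case constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $\ddot x+\gamma\dot x+A(x+\beta_f\dot x)+B(x+\beta_b\dot x)\ni0$ in an arbitrary real Banach space. The parameters $\gamma,\beta_f,\lambda>0$ and $\beta_b\ge0$ are fixed, $A$ is m-accretive, $B=(\mathrm{Id}-T)/(2\lambda)$ with $T$ nonexpansive, and $A+B$ has a zero. When the space is Hilbert and $A$ is a convex gradient, this is the system of Adly, Attouch and Vo. We prove that the velocity tends to zero for all such data if and only if
$$\beta_b\le\beta_f,\qquad\gamma\beta_f>1,\qquad 2\lambda(\gamma\beta_f-1)\ge\beta_f(\beta_f-\beta_b).$$
Outside this range there are periodic orbits in finite-dimensional normed spaces. Inside it, the worst-case velocity is asymptotic to $C_*R/\sqrt t$, where $R$ is the initial distance to the equilibria, and we compute $C_*$. In the same range, trajectories converge in finite dimension, and converge weakly in uniformly convex spaces with a Fréchet differentiable norm. The method also gives the exact asymptotic constant of the Krasnosel'skii–Mann iteration with constant step in normed spaces, which answers a question of Bravo and Cominetti.

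## 1 Introduction

Inertial methods for optimization go back to Polyak's heavy ball [16]. One way to reduce their oscillations is to evaluate the force ahead of the current position, at a point $x+\beta\dot x$. This implicit form of Hessian damping was studied by Alecsa, László and Pinta [2]. Adly, Attouch and Vo [1] applied it to the sum of a convex gradient and a $\lambda$-cocoercive operator on a Hilbert space, giving each operator its own look-ahead time. They proved weak convergence of the trajectories when
$$\gamma\beta_f>1,\qquad\lambda>\frac{(\beta_b-\beta_f)^2}{4(\gamma\beta_f-1)}.\tag{1.1}$$
In (1.1) the sign of $\beta_b-\beta_f$ plays no role, and any mismatch is allowed once $\lambda$ is large.

Many nonpotential operators are dissipative for a norm that has no scalar product. Nonlinear convection is accretive in $L^1$, and Bellman operators are nonexpansive in the maximum norm. The quadratic Lyapunov function of [1] is then unavailable. We therefore ask: *which pairs of look-ahead times work for every norm, and how fast does the motion then stop?*

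Our main results answer both parts, under the assumptions of Section 2.1.

- **Range** (Theorems 4.1 and 4.3). The velocity vanishes for all data exactly under the condition in the abstract. In particular, when $\beta_b>\beta_f$, no choice of $\gamma$ and $\lambda$ excludes periodic orbits.
- **Speed** (Theorems 4.1 and 4.2). In that range, the supremum of $\sqrt t\,\|\dot x(t)\|/R$ over all spaces, operators and initial data converges to an explicit constant $C_*$. For $\beta_f/2\le\beta_b\le\beta_f$,
$$C_*=\sqrt{\frac{2\gamma}{\pi(\gamma\beta_f-1)}}.$$
For $\beta_b<\beta_f/2$, a further term involving $\lambda$ appears.
- **A discrete consequence** (Theorem 5.1). The normalized optimal bounds for the Krasnosel'skii–Mann iteration with constant step $\alpha$ converge, and we compute the limit. It equals $1/\sqrt{\pi(2-\alpha)}$ for $\alpha\ge1/2$.

The proofs compare a trajectory with itself at two different times. The past is represented by two clocks running backward with random delays, and $C_*$ is determined by how strongly these delays can be anticorrelated.

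Section 2 states the problem and reviews earlier work. Section 3 treats the Cauchy problem. Section 4 contains the asymptotic analysis, the extremal examples and the periodic orbits. Section 5 deals with the discrete iteration, and Section 6 gives illustrations.

## 2 Problem statement and related works

### 2.1 General presentation

Let $X$ be a real Banach space. An operator $A:X\rightrightarrows X$ is *accretive* if $(\mathrm{Id}+\varepsilon A)^{-1}$ is nonexpansive for every $\varepsilon>0$. It is *m-accretive* if these maps are also defined everywhere. We consider
$$\ddot x(t)+\gamma\dot x(t)+A\big(x(t)+\beta_f\dot x(t)\big)+B\big(x(t)+\beta_b\dot x(t)\big)\ni0\tag{iDINAM}$$
under the following standing assumptions:

- (A1) $A$ is m-accretive;
- (A2) $B=\frac1{2\lambda}(\mathrm{Id}-T)$, where $\lambda>0$ and $T:X\to X$ is nonexpansive;
- (A3) $\gamma>0$, $\beta_f>0$, $\beta_b\ge0$;
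- (A4) $S:=\{p:0\in Ap+Bp\}$ is nonempty.

In a Hilbert space, (A1) is maximal monotonicity and (A2) is $\lambda$-cocoercivity. Our condition on the parameters is
$$\beta_b\le\beta_f,\qquad\gamma\beta_f>1,\qquad\lambda\ge\frac{\beta_f(\beta_f-\beta_b)}{2(\gamma\beta_f-1)}.\tag{C}$$

For $\vartheta\in[0,1]$, put
$$I(\vartheta)=\int_0^1\log^+\frac{\vartheta}{v}\;\log^+\frac{\vartheta}{1-v}\,dv.$$
Thus $I=0$ on $[0,\frac12]$ and $I(1)=2-\pi^2/6$. Under (C), define
$$C_*=\sqrt{\frac{2\gamma}{\pi\Big(\gamma\beta_f-1-\dfrac{\beta_f^2}{4\lambda}\,I\big(1-\beta_b/\beta_f\big)\Big)}}.\tag{2.1}$$
The denominator is positive, since the Cauchy–Schwarz inequality gives $I(\vartheta)<2\vartheta$ for $\vartheta>0$. The initial data are measured by
$$R=\inf_{p\in S}\max\big\{\|x(0)-p\|,\ \|x(0)+\beta_f\dot x(0)-p\|\big\}.$$

### 2.2 Related works

#### 2.2.1 Hilbert spaces

Attouch and Maingé [3] treated $A=\nabla f$ with $\beta_f=\beta_b=0$, under the condition $\lambda\gamma^2>1$. The system with two look-ahead times comes from [1], and so does the change of unknown that we use in Section 3. Besides weak convergence, [1, Theorem 4.1] gives $\int_0^\infty\|\dot x\|^2dt<+\infty$.

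#### 2.2.2 Nonexpansive maps in normed spaces

Ishikawa [14] proved that the residuals of bounded averaged iterations vanish in any normed space. Baillon and Bruck [4] obtained the rate $O(1/\sqrt n)$. Cominetti, Soto and Vaisman [11] extended it to variable steps, with the constant $1/\sqrt\pi$. Perturbed iterations and the flow $\dot x+x-Tx=0$ are treated in [8].

The closest work is that of Bravo and Cominetti [6], who showed that $1/\sqrt\pi$ is the best constant uniformly in the steps. We borrow two ideas from them. The first is to bound distances between iterates by optimal transport between their pasts. The second is to build extremal maps on $\ell^\infty$ whose coordinates are Kantorovich potentials. This framework has recently been applied to Halpern-type schemes [7, 15].

For a fixed step, the existence of an asymptotic constant is left open in [6, Section 5], and we know of no later answer. Our main new tool is a pair of matching self-similar barriers for the transport recursion (Lemmas 4.2 and 4.3). They also cover an unbounded operator and two different delays.

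#### 2.2.3 Volterra equations and cycles

For $B=0$ and $\gamma\beta_f\ge1$, (iDINAM) can be written as a Volterra equation with a completely positive kernel, a class studied by Clément and Nohel [10]. We know of no exact worst-case constant in that theory. Interpolating an operator along a circular orbit, as in Section 4.4, recalls the heavy-ball cycles of Goujaud, Taylor and Dieuleveut [13].

## 3 Well-posedness of the Cauchy problem

Set $y=x+\beta_f\dot x$, $z=x+\beta_b\dot x$, and
$$\theta=1-\frac{\beta_b}{\beta_f},\qquad k=\frac{\beta_f^2}{2\lambda},\qquad c=\gamma\beta_f-1,\qquad a=c-k\theta .$$
*In the proofs, time is measured in units of $\beta_f$*, and a prime denotes the corresponding derivative. Then (iDINAM) becomes
$$\begin{cases}x'=y-x,\\ y'+\beta_f^2Ay\ni a(x-y)+k(Tz-y),\end{cases}\qquad z=\theta x+(1-\theta)y.\tag{3.1}$$
Condition (C) says that $\theta\in[0,1]$, $a\ge0$ and $c>0$.

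We recall the following facts about an m-accretive operator $\mathcal A$; see [5, Chapter 4]. For continuous $F$ and $y(0)\in\overline{\operatorname{dom}\mathcal A}$, the inclusion $y'+\mathcal Ay\ni F$ has a unique integral solution, which is continuous. Classical solutions are integral solutions. A constant $p$ is a solution for a constant $F$ if and only if $F\in\mathcal Ap$. Finally, Bénilan's inequality gives, for two solutions, every $\nu\ge0$ and $s\le t$,
$$\|y(t)-\tilde y(t)\|\le e^{-\nu(t-s)}\|y(s)-\tilde y(s)\|+\int_s^te^{-\nu(t-r)}\big\|(F+\nu y)(r)-(\tilde F+\nu\tilde y)(r)\big\|\,dr.\tag{3.2}$$

**Definition 3.1.** A *trajectory* is a continuous pair $(x,y)$ on $[0,+\infty[$ such that $x'=y-x$ and $y$ is the integral solution of the second line of (3.1).

**Theorem 3.1.** *Assume (A1)–(A3). Every point of $X\times\overline{\operatorname{dom}A}$ is the initial value of a unique trajectory. The constant trajectories are the pairs $(p,p)$ with $p\in S$.*

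*Assume also (C). For two trajectories, put $D_x=\|x-\tilde x\|$ and $D_y=\|y-\tilde y\|$. Then $\max\{D_x,D_y\}$ and $cD_x^2+D_y^2$ are nonincreasing.*

**Proof.** The right-hand sides of (3.1) are Lipschitz in $(x,y)$. By (3.2) with $\nu=0$, the Picard map is a contraction on a time interval of fixed length. This gives global existence and uniqueness. The description of constant trajectories follows from the facts above.

Under (C), we have $\|Tz-T\tilde z\|\le\theta D_x+(1-\theta)D_y$. Hence (3.2) with $\nu=a+k$ gives, for upper right Dini derivatives,
$$D_x'\le D_y-D_x,\qquad D_y'\le c(D_x-D_y).\tag{3.3}$$
Both monotonicity statements follow. ∎

In particular, under (C) and (A4), the set $\{x(0)\}\cup y([0,+\infty[)$ has diameter at most $2R$.

## 4 Asymptotic convergence properties

### 4.1 Preliminary results

A probability law $\mu$ on $\mathbb R$ is *admissible* if $\int e^{\varepsilon|v|}d\mu(v)<+\infty$ for some $\varepsilon>0$. A *coupling* of $\mu$ is a pair $(\xi,\tilde\xi)$ of random variables that both have law $\mu$. Put
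$$V(\mu)=\max\big\{\mathbb E(\xi-\tilde\xi)^2:(\xi,\tilde\xi)\text{ a coupling of }\mu\big\}.$$
By the Hoeffding–Fréchet theorem, the maximum is attained by the *antithetic* coupling $(Q(U),Q(1-U))$. Here $Q$ is the quantile function of $\mu$ and $U$ is uniform on $]0,1[$. We write $V(\xi)$ for $V(\mu)$ when $\xi$ has law $\mu$.

We adopt the convention $\sqrt v=0$ for $v<0$. For $t>s>0$, set
$$u=\sqrt t-\sqrt s,\qquad g=\frac12\Big(\frac1{\sqrt s}-\frac1{\sqrt t}\Big)=\frac u{2\sqrt{st}}.$$
Given $\ell>0$ and a bounded Lipschitz function $q:\mathbb R\to\mathbb R$, define a profile $\Psi$ by
$$\Psi(0)=0,\qquad\Psi'(v)=\ell\exp\Big(-\int_0^vq\Big).\tag{4.1}$$

**Lemma 4.1.** *Let $\mu$ be admissible with mean $m$. As $s\to+\infty$, uniformly in $t>s$ and in the coupling,*
$$\mathbb E\,\Psi\Big(\sqrt{t-\xi}-\sqrt{s-\tilde\xi}\Big)=\Psi(u)+\Psi'(u)\Big[mg-\frac{q(u)\,\mathbb E(\xi-\tilde\xi)^2}{8\sqrt{st}}+O\Big(\frac g{\sqrt s}+\frac1{s^{3/2}}\Big)\Big].$$

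**Proof.** Write the argument of $\Psi$ as $u+W$. For every real $v$,
$$|\sqrt{1-v}-1|\le|v|,\qquad|\sqrt{1-v}-1+v/2|\le v^2/2 .$$
Therefore
$$|W|\le\frac{|\xi|+|\tilde\xi|}{\sqrt s},\qquad\Big|W-\frac{\tilde\xi}{2\sqrt s}+\frac{\xi}{2\sqrt t}\Big|\le\frac{\xi^2+\tilde\xi^2}{2s^{3/2}}.$$
It follows that
$$\mathbb EW=mg+O(s^{-3/2}),\qquad\mathbb EW^2=\frac{\mathbb E(\xi-\tilde\xi)^2}{4\sqrt{st}}+g^2\,\mathbb E\xi^2+O(s^{-2}).$$
Let $M=\sup|q|$. We have $\Psi''=-q\Psi'$, and $|\Psi'''(u+w)|\le C\Psi'(u)e^{M|w|}$ almost everywhere. Admissibility gives $\mathbb E|W|^3e^{M|W|}=O(s^{-3/2})$. Taylor's formula and the bound $g\le s^{-1/2}$ conclude the proof. ∎

The next lemma is the upper barrier. Its hypothesis says that at each step the two clocks either have a fixed chance of meeting or have a large relative variance.

**Lemma 4.2.** *Let $\mathbb T=\mathbb R$ or $\mathbb Z$. Let $\mu$ be an admissible law on $\mathbb T\cap\,]0,+\infty[$ with mean $m$, and let $V,c_0>0$. Let $d:\{(t,s)\in\mathbb T^2:t\ge s\}\to[0,2]$ be Borel, with $d(t,t)=0$ for $t\ge0$. Suppose that for each $t>s\ge0$ there is a coupling of $\mu$ such that*
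$$t-\xi\ge s-\tilde\xi\ \text{ a.s.},\qquad d(t,s)\le\mathbb E\,d(t-\xi,s-\tilde\xi),\tag{4.2}$$
*and such that at least one of the following holds:*
$$\text{(a) }\ \mathbb P(t-\xi=s-\tilde\xi)\ge c_0,\qquad\qquad\text{(b) }\ \mathbb E(\xi-\tilde\xi)^2\ge V.$$
*Then for every $\ell>2\sqrt{8m/(\pi V)}$ there is $K$, depending only on $\mu,V,c_0,\ell$, such that*
$$d(t,s)\le\ell\,(\sqrt t-\sqrt s)+\frac K{1+s}\qquad(t>s\ge0).$$

**Proof.** **The barrier.** We have $\ell\int_0^\infty e^{-2mv^2/V}dv>2$. So there are $\varepsilon,u_1>0$ such that the profile (4.1), with $q(v)=\varepsilon+4mv/V$ on $[0,u_1]$, satisfies $\Psi(u_1)=2$. Extend $q$ by constants outside $[0,u_1]$. Then $\Psi$ is increasing, and $\Psi(v)\le\ell v$ for $v\ge0$.

By Lemma 4.1, there are $c_1,C_2,s_0>0$ such that, for $s\ge s_0$ and $u\le u_1$,
$$\mathbb E\,\Psi\Big(\sqrt{t-\xi}-\sqrt{s-\tilde\xi}\Big)-\Psi(u)\le\begin{cases}C_2/s&\text{for every coupling},\\-c_1/s&\text{under (b)}.\end{cases}\tag{4.3}$$
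Indeed, $g=O(1/s)$ in this region. Under (b), the bracket in Lemma 4.1 is at most $-\varepsilon V/(8\sqrt{st})+O(s^{-3/2})$.

Put $C_1=\mathbb E[\xi(1+\xi)]$ and $\eta_0=c_1/C_1$. Increase $s_0$ so that
$$s_0\ge\max\{1,\,4C_1/c_0,\,4C_2/c_0\},\qquad\mu(]s_0,+\infty[)\le c_0/2.$$
Define $\eta(s)=\eta_0\log\big(1+K_0/(1+s)\big)$, with $K_0$ chosen so that $\eta(s_0)=2$. Set
$$\phi(t,s)=\Psi(\sqrt t-\sqrt s)+\eta(s_+),\qquad\text{except that }\phi(t,t)=0\text{ for }t\ge0 .$$
Then $d\le\phi$ outside $\Omega=\{t>s\ge s_0,\ u\le u_1\}$.

**The barrier inequality.** For $0\le v\le s$, put $\rho=(1+s)/(1+v)$. The inequalities $1+\rho w\le\rho(1+w)$ and $1+\rho w\le(1+w)^\rho$, valid for $w\ge0$, give
$$\eta(v)-\eta(s)\le(\rho-1)\min\{\eta_0,\eta(s)\}.$$
In particular, $(1+s)\eta(s)$ is nondecreasing, so $s\eta(s)\ge s_0$ for $s\ge s_0$. For $v=(s-\tilde\xi)_+$ we have $\rho-1\le\tilde\xi(1+\tilde\xi)/(1+s)$. Hence
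$$\mathbb E\,\eta\big((s-\tilde\xi)_+\big)-\eta(s)\le\frac{C_1}s\min\{\eta_0,\eta(s)\}.\tag{4.4}$$

Let $(t,s)\in\Omega$. Under (b), (4.3) and (4.4) give $\mathbb E\,\phi(t-\xi,s-\tilde\xi)\le\phi(t,s)$. Under (a), the event $\{t-\xi=s-\tilde\xi\ge0\}$ has probability at least $c_0/2$. On this event the term $\eta(s-\tilde\xi)\ge\eta(s)$ is absent from $\phi$. Thus
$$\mathbb E\,\phi(t-\xi,s-\tilde\xi)-\phi(t,s)\le\frac{C_2}s+\Big(\frac{C_1}s-\frac{c_0}2\Big)\eta(s)\le\frac{C_2}s-\frac{c_0s_0}{4s}\le0 .$$

**Comparison.** Let $M(v)=\sup\{(d-\phi)_+(t,s):s\le v\}$. Then $M\le2$, and $M(v)=0$ for $v<s_0$. Choose $\delta_1>0$ with $\mu(]0,\delta_1[)\le\frac12$.

If $M(v)=0$, then (4.2) and the barrier inequality give $M(v+\delta_1)\le\frac12M(v+\delta_1)$. By induction, $M\equiv0$. The result follows with $K=\eta_0K_0$. ∎

We turn to the lower barrier. Fix $\sigma,u_0>0$, and let $q$ be the odd function given by
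$$q(v)=\min\{4(v-4u_0)_+/\sigma^2,\ 1/u_0\}\qquad(v\ge0).$$
Choose $\ell$ in (4.1) so that $\Psi(+\infty)=2$. Then $\Psi$ is odd, concave on $[0,+\infty[$, and linear on $[0,4u_0]$. By monotone convergence,
$$\ell\longrightarrow\frac2\sigma\sqrt{\frac8\pi}\qquad\text{as }u_0\downarrow0.\tag{4.5}$$

The function $\varrho(t,s)=\Psi(|\sqrt t-\sqrt s|)$ is a continuous pseudometric on $\mathbb R$, bounded by $2$. Let $\mathcal K$ be the set of functions $\varphi:\mathbb R\to[-1,1]$ such that $|\varphi(t)-\varphi(s)|\le\varrho(t,s)$ for all $t,s$. Put
$$\mathcal W_\xi(t,s)=\sup_{\varphi\in\mathcal K}\mathbb E\big[\varphi(t-\xi)-\varphi(s-\xi)\big].$$
Finally, let $\varphi_s(v)$ be $\ell$ times the projection of $\sqrt v-\sqrt s$ onto $[-2u_0,2u_0]$. Since $\Psi$ is linear on $[0,4u_0]$, we have $\varphi_s\in\mathcal K$.

**Lemma 4.3.** *Let $\xi$ have an admissible law with mean $m$. As $s\to+\infty$, uniformly in $t>s$,*
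$$\mathcal W_\xi(t,s)\ge\varrho(t,s)+\Big(m-\frac{V(\xi)}{\sigma^2}-o(1)\Big)\Psi'(u)\,g.\tag{4.6}$$
*Moreover, $\mathbb E\,\varphi_s'(s-\xi)\ge(1-o(1))\,\ell/(2\sqrt s)$.*

**Proof.** Suppose first that $u\ge u_0$. Every function that is $1$-Lipschitz for $\varrho$ belongs to $\mathcal K$ after adding a constant. By Kantorovich–Rubinstein duality [17, Theorem 1.14], $\mathcal W_\xi(t,s)$ is therefore the infimum of $\mathbb E\varrho(t-\xi,s-\tilde\xi)$ over all couplings.

Since $\Psi(|v|)\ge\Psi(v)$, Lemma 4.1 bounds this infimum from below. The inequality $q(u)\le4u/\sigma^2$ gives
$$\frac{q(u)\,\mathbb E(\xi-\tilde\xi)^2}{8\sqrt{st}}\le\frac{V(\xi)}{\sigma^2}\,g .$$
Also $g\ge u_0/\big(2\sqrt s(\sqrt s+u_0)\big)$, so the error term is $O(g/\sqrt s)$. This proves (4.6) in the first case.

Suppose now that $u<u_0$, and let $r\in[s,t]$. On the event $|\xi|\le u_0\sqrt s$, we have $|\sqrt{r-\xi}-\sqrt s|<2u_0$. On that event, for large $s$, convexity gives
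$$\varphi_s'(r-\xi)=\frac{\ell}{2\sqrt{r-\xi}}\ge\frac\ell{2\sqrt r}\Big(1+\frac\xi{2r}\Big).$$
The complementary event has probability exponentially small in $\sqrt s$, and $\varphi_s'\ge0$. Hence
$$\mathbb E\,\varphi_s'(r-\xi)\ge\frac\ell{2\sqrt r}\Big(1+\frac{m-o(1)}{2r}\Big).$$
Integrating over $[s,t]$ gives $\mathcal W_\xi(t,s)\ge\ell u+(m-o(1))\ell g$, which implies (4.6). Taking $r=s$ gives the last assertion. ∎

### 4.2 Main result

**Theorem 4.1.** *Assume (A1)–(A4) and (C). Every trajectory of (iDINAM) is bounded and has the following properties.*

(i) *(velocity) For every $C>C_*$ there is $t_C$, depending only on $C,\gamma,\beta_f,\beta_b,\lambda$, such that*
$$\|\dot x(t)\|\le\frac{CR}{\sqrt t}\qquad(t\ge t_C).$$

(ii) *(residual) If $A$ is single-valued and $x$ is a classical $\mathcal C^2$ solution, then*
$$\limsup_{t\to+\infty}\sqrt t\,\big\|A(x+\beta_f\dot x)+B(x+\beta_b\dot x)\big\|\le\gamma C_*R.$$

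(iii) *(convergence) If $x(t)$ has a strong cluster point as $t\to+\infty$, in particular if $\dim X<+\infty$, then $x(t)$ converges strongly to a point of $S$. If $X$ is uniformly convex with a Fréchet differentiable norm, then $x(t)$ converges weakly to a point of $S$.*

**Proof.** Boundedness follows from Theorem 3.1. If $R=0$, the trajectory is constant. Otherwise we rescale the norm so that $R=1$.

**Random delays.** Put $y(t)=x(0)$ for $t<0$. Let $\tau$ be a standard exponential variable. Let $J_\vartheta$ be the product of $\tau$ with an independent Bernoulli variable of mean $\vartheta$. The first equation of (3.1) gives
$$x(t)=\mathbb E\,y(t-\tau),\qquad w_\vartheta(t):=\vartheta x(t)+(1-\vartheta)y(t)=\mathbb E\,y(t-J_\vartheta).$$
Since $J_\vartheta$ has the law of $\log^+(\vartheta/U)$,
$$\mathbb EJ_\vartheta=\vartheta,\qquad V(J_\vartheta)=4\vartheta-2I(\vartheta).$$

For $t\ge s$, define $d(t,s)=\|y(t)-y(s)\|$ if $s\ge0$, and $d(t,s)=2$ if $s<0$. Take $\nu=2a+k$. Adding $\nu y$ to the right-hand side of the second line of (3.1) gives $2a\,w_{1/2}+kTw_\theta$. We apply (3.2) to $y$ and its translate by $t-s$, and obtain
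$$d(t,s)\le2e^{-\nu s}+\int_0^se^{-\nu r}\Big(2a\|w_{1/2}(t-r)-w_{1/2}(s-r)\|+k\|w_\theta(t-r)-w_\theta(s-r)\|\Big)dr.\tag{4.7}$$

Choose $\vartheta$ at random, equal to $\frac12$ with probability $2a/\nu$ and to $\theta$ with probability $k/\nu$. Given $\vartheta$, take any coupling $(J,\tilde J)$ of $J_\vartheta$ with $J-\tilde J\le t-s$. Let $\tau_\nu$ be an independent exponential variable of rate $\nu$, and put
$$\xi=\tau_\nu+J,\qquad\tilde\xi=\tau_\nu+\tilde J .$$
Then (4.7) implies (4.2). The law of $\xi$ is admissible and does not depend on the coupling. Its mean is
$$m=\frac{1+a+k\theta}\nu=\frac{\gamma\beta_f}\nu .$$

**Choice of the couplings.** Fix $\delta_0>0$ and write $\delta=t-s$.

If $\delta\le\delta_0$, use the same Bernoulli variable in $J$ and $\tilde J$. Take $\tilde\tau=\tau-\delta$ when $\tau>\delta$, and an independent exponential variable otherwise. By lack of memory, $\tilde\tau$ is standard exponential. We have $J-\tilde J\le\delta$, and (a) of Lemma 4.2 holds with $c_0=ce^{-\delta_0}/\nu>0$.

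If $\delta>\delta_0$, start from the antithetic coupling, and replace $\tilde J$ by $J$ on the event $|J-\tilde J|>\delta_0$. The antithetic pair is exchangeable, so the marginals are unchanged. As $\delta_0\to+\infty$,
$$\mathbb E(\xi-\tilde\xi)^2\longrightarrow V_*:=\frac{4a+kV(J_\theta)}\nu>0 .$$
Thus (b) holds with $V$ as close to $V_*$ as we wish. Put
$$\sigma_*^2=\frac{V_*}m=\frac{4a+kV(J_\theta)}{1+a+k\theta}=\frac{4c-2kI(\theta)}{\gamma\beta_f}.\tag{4.8}$$

**Estimates.** Lemma 4.2 now applies with every $\ell>2\sqrt{8/\pi}/\sigma_*$. Since $x'(t)=\mathbb E[y(t)-y(t-\tau)]$,
$$\|x'(t)\|\le\mathbb E\,d(t,t-\tau)\le\frac\ell{2\sqrt t}+O\Big(\frac1t\Big).$$
The constant in the error term depends only on $\ell$ and the parameters. Returning to the original time unit, and noting that
$$\frac1{\sigma_*}\sqrt{\frac8{\pi\beta_f}}=C_*,\tag{4.9}$$
we obtain (i).

For (ii), apply (3.3) to a trajectory and its translate by $\delta$, divide by $\delta$, and let $\delta\to0$. This gives
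$$\|y'(t)\|\le e^{-ct}\|y'(0)\|+\int_0^tce^{-c(t-r)}\|x'(r)\|\,dr .$$
Hence, in the original time, $\limsup\sqrt t\,\|\dot y(t)\|\le C_*R$. The identity $\beta_f(\ddot x+\gamma\dot x)=\dot y+c\dot x$ yields (ii).

**Convergence of the trajectory.** Suppose that $x(t_n)\to\bar x$ with $t_n\to+\infty$. By (i), $y(t_n)\to\bar x$. By Theorem 3.1, the translates by $t_n$ converge uniformly to the trajectory starting at $(\bar x,\bar x)$. That trajectory has zero velocity, so $\bar x\in S$. The function $\max\{\|x(t)-\bar x\|,\|y(t)-\bar x\|\}$ is nonincreasing, and therefore tends to $0$.

Now let $X$ be uniformly convex with a Fréchet differentiable norm. The norm $(c\|x\|^2+\|y\|^2)^{1/2}$ on $X^2$ has the same two properties, and $\overline{\operatorname{dom}A}$ is convex [5, Chapter 3]. For each $r>0$, the time-$r$ map of (3.1) is nonexpansive for this norm. It preserves the intersection of $X\times\overline{\operatorname{dom}A}$ with any closed ball centered at an equilibrium.

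We use Bruck's theorem [9]. In such a space, if $G$ is a nonexpansive self-map of a bounded closed convex set and $G^{n+1}v-G^nv\to0$, then $G^nv$ converges weakly to a fixed point of $G$. By (i), the oscillation of $(x,y)$ on $[t,t+r]$ tends to zero. Hence $(x(t),y(t))$ converges weakly to a point that is fixed by every time-$r$ map. This point is $(p,p)$ for some $p\in S$. ∎

### 4.3 Optimality of the constant

The following construction is used here and in Section 4.4, so we do not assume (C) for it. Let $\Lambda>0$ be large and put $L=\Lambda+k$. The polynomial $\zeta^2+(1+a+L)\zeta+L$ has two roots $-r_2<-r_1<0$. They satisfy
$$(r_1-1)(r_2-1)=-a,\qquad r_1\to1,\quad r_2\to+\infty\quad\text{as }\Lambda\to+\infty.\tag{4.10}$$
For $t\ge0$, define three kernels of integral $1$:
$$h_x(t)=L\,\frac{e^{-r_1t}-e^{-r_2t}}{r_2-r_1},\qquad h_y=h_x+h_x',\qquad h_z=h_x+(1-\theta)h_x'.$$
We write $(h*w)(t)=\int_0^\infty h(v)w(t-v)\,dv$.

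**Lemma 4.4.** *Let $X=\ell^\infty(\mathcal I)$, and let $e_1,e_2:\mathbb R\to X$ be bounded and continuous. Put $w=(\Lambda e_1+ke_2)/L$, and $x=h_x*w$, $y=h_y*w$, $z=h_z*w$. Suppose that, for $t,s\ge t_0$,*
$$\|e_1(t)-e_1(s)\|\le\|y(t)-y(s)\|,\qquad\|e_2(t)-e_2(s)\|\le\|z(t)-z(s)\|.\tag{4.11}$$
*Then there are a Lipschitz m-accretive operator $A$ and a nonexpansive map $T$ with bounded range for which $(x,y)$ is a classical solution of (3.1) on $[t_0,+\infty[$. If also $\|e_1(t)\|\le\|y(t)\|$ and $\|e_2(t)\|\le\|z(t)\|$ for $t\ge t_0$, one can arrange that $0\in S$.*

**Proof.** We have $x''+(1+a+L)x'+Lx=Lw$, together with $y=x+x'$ and $z=\theta x+(1-\theta)y$. Equivalently,
$$y'+\Lambda(y-e_1)=a(x-y)+k(e_2-y).$$
By (4.11), the formulas $Ny(t)=e_1(t)$ and $Tz(t)=e_2(t)$ define nonexpansive maps on the two curves. Under the additional hypothesis, we may also set $N0=T0=0$.

Extend each coordinate of $N$ and $T$ to a $1$-Lipschitz function on $X$ by McShane's theorem, and truncate at a common large level. The operator $A=\Lambda\beta_f^{-2}(\mathrm{Id}-N)$ is Lipschitz and accretive. It is m-accretive by the contraction principle. ∎

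**Theorem 4.2.** *Assume (A3) and (C), and let $C<C_*$. There are a space $\ell^\infty(\mathcal I)$, operators satisfying (A1), (A2) and (A4) with $A$ Lipschitz, and a classical trajectory with $R\le1$ such that*
$$\liminf_{t\to+\infty}\sqrt t\,\|\dot x(t)\|>C .$$
*Consequently, the supremum of $\sqrt t\,\|\dot x(t)\|/R$ over all spaces, operators and nonconstant trajectories converges to $C_*$ as $t\to+\infty$.*

**Proof.** **The delays.** Since $a\ge0$, (4.10) shows that $r_1\le1<r_2$ for large $\Lambda$. Thus $h_y$ is a probability density. Let $\xi$ have this density. Its Laplace transform is $L(1+\zeta)/(\zeta^2+(1+a+L)\zeta+L)$, which gives
$$\mathbb E\xi=\frac{1+a}L,\qquad V(\xi)\le2\,\mathbb E\xi^2=\frac{4a}L+\frac{4(1+a)^2}{L^2}.$$
The kernel $h_z$ is the density of $\chi=\xi+J_\theta$, with independent summands. By Minkowski's inequality,
$$\sqrt{V(\chi)}\le\sqrt{V(J_\theta)}+2\sqrt{\mathbb E\xi^2}.$$

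Fix $\sigma>\sigma_*$. By (4.8), there is a real number $b$ such that
$$1+a+kb>\frac{4a}{\sigma^2},\qquad\theta-b>\frac{V(J_\theta)}{\sigma^2}.$$
For $\Lambda$ large enough, it follows that
$$\mathbb E\xi+\frac kLb>\frac{V(\xi)}{\sigma^2},\qquad\mathbb E\chi-\frac\Lambda Lb>\frac{V(\chi)}{\sigma^2}.\tag{4.12}$$

**The operators.** Take $\varrho$ and $\mathcal K$ as in Lemma 4.3. Let $\mathcal I=\mathcal K\times\mathcal K$, and define
$$e_1(t)_{(\varphi,\psi)}=\varphi(t),\qquad e_2(t)_{(\varphi,\psi)}=\psi(t-b).$$
For $t>s$, the increments of $e_1$ and $e_2$ have norms at most $\varrho(t,s)$ and $\varrho(t-b,s-b)$ respectively. Since $\varphi$ and $\psi$ can be chosen separately,
$$\|y(t)-y(s)\|\ge\frac\Lambda L\mathcal W_\xi(t,s)+\frac kL\mathcal W_{\xi+b}(t,s),$$
$$\|z(t)-z(s)\|\ge\frac\Lambda L\mathcal W_{\chi-b}(t-b,s-b)+\frac kL\mathcal W_\chi(t-b,s-b).$$
The quantity $V$ is invariant under translation. So Lemma 4.3 and (4.12) imply (4.11) for some $t_0$.

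All coordinates of $e_1,e_2,x,y,z$ lie in $[-1,1]$, and the coordinate with $\varphi=\psi\equiv1$ equals $1$. Lemma 4.4 therefore gives a trajectory starting at $t_0$, with $0\in S$ and $R\le1$.

**The velocity.** At time $s$, consider the coordinate $(\varphi_s,\varphi_s)$. Since $h_x$ is an admissible probability density, the last assertion of Lemma 4.3 gives
$$\|x'(s)\|\ge(1-o(1))\,\frac\ell{2\sqrt s}.$$
Moving the time origin to $t_0$ does not affect the lower limit. By (4.5) and (4.9), it suffices to choose $\sigma$ close to $\sigma_*$ and $u_0$ small. The final statement follows by combining this with Theorem 4.1(i). ∎

### 4.4 Necessity of the condition on the parameters

For $\omega>0$, let $\varrho_\omega(t,s)=|e^{i\omega t}-e^{i\omega s}|/\omega$. Let $\mathcal K_\omega$ be the set of real functions that vanish at $0$ and are $1$-Lipschitz for $\varrho_\omega$. These functions are $2\pi/\omega$-periodic, and $\mathcal K_\omega$ is compact for the uniform norm. For a kernel $h$, set
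$$\Gamma_\omega(h)=\inf_{0<t-s\le\pi/\omega}\ \sup_{\varphi\in\mathcal K_\omega}\frac{(h*\varphi)(t)-(h*\varphi)(s)}{\varrho_\omega(t,s)}.$$

**Lemma 4.5.** *Let $h(t)=b_1e^{-r_1t}+b_2e^{-r_2t}$, with $0<r_1<r_2$ and $\int_0^\infty h=1$. Then $\Gamma_\omega(h)\ge1-O(\omega^2)$ as $\omega\to0$. If $b_1<0$, there is $c_2>0$ such that $\Gamma_\omega(h)\ge1+c_2\omega$ for all small $\omega$.*

**Proof.** Additive constants in $\varphi$ play no role. By translation, we may take $t=-s=\delta/2$ with $0<\delta\le\pi/\omega$. For $\varphi_0(v)=\omega^{-1}\sin\omega v$, the quotient equals
$$\int_0^\infty h(v)\cos(\omega v)\,dv=1-O(\omega^2).$$

Suppose that $b_1<0$. Choose $t_1>0$ such that $h'>0$ on $[t_1,+\infty[$. Assume $\omega(t_1+1)\le\pi/12$, and put $v_0=s-t_1$. Let $\varphi$ be the maximum of $\varphi_0$ and $C-\omega^{-1}\cos\omega v$, with $C$ chosen so that these two functions agree at $v_0$. Then $\varphi$ is $1$-Lipschitz for $\varrho_\omega$, and
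$$\psi(v):=\varphi(v)-\varphi_0(v)=\frac{\sqrt2}\omega\Big(\cos\big(\tfrac\pi4-\omega v_0\big)-\cos\big(\tfrac\pi4-\omega v\big)\Big)_+ .$$

For $v\in[v_0,t]$, we have $|\frac\pi4-\omega v|\le\frac\pi4-\omega v_0\le\pi$, so $\psi(v)=0$. For $v\in[v_0-1,v_0]$, the angle $\frac\pi4-\omega v$ lies in $[\frac\pi4,\frac{5\pi}6]$, so $\psi(v)\ge(v_0-v)/2$. Since $\psi\ge0$ everywhere,
$$(h*\psi)(t)-(h*\psi)(s)=\int_0^\infty\psi(v_0-r)\big[h(t_1+r+\delta)-h(t_1+r)\big]dr\ge c_3\min\{\delta,1\},$$
where $c_3=\frac14\min_{[t_1,t_1+2]}h'>0$.

Finally, $\varrho_\omega(t,s)\le(2/\omega)\min\{\delta,1\}$. The quotient for $\varphi$ is therefore at least $1-O(\omega^2)+c_3\omega/2$. ∎

**Theorem 4.3.** *Let $\lambda>0$, assume (A3), and suppose that (C) fails. There are a finite-dimensional normed space and Lipschitz operators satisfying (A1), (A2) and (A4) for which (iDINAM) has a nonconstant periodic solution.*

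*Hence (C) is necessary and sufficient for $\dot x(t)\to0$ along all trajectories of all problems. It is also necessary and sufficient for the convergence of all trajectories in all finite-dimensional normed spaces.*

**Proof.** Failure of (C) means that $a<0$, or $\theta<0$, or $a=\theta=0$.

In the last case, take the Euclidean plane, $T=\mathrm{Id}$, and let $\beta_f^2A$ be multiplication by $i$. Then $y(t)=e^{-it}$ and $x=y/(1-i)$ solve (3.1).

In the other cases, consider the coefficients of $e^{-r_1t}$ in $h_y$ and $h_z$. They are positive multiples of $1-r_1$ and $1-(1-\theta)r_1$ respectively. By (4.10), for large $\Lambda$, the first is negative if $a<0$, and the second is negative if $\theta<0$. Fix such a $\Lambda$.

By Lemma 4.5, for small $\omega$ both $\Gamma_\omega(h_y)$ and $\Gamma_\omega(h_z)$ are positive, and
$$\Lambda\Gamma_\omega(h_y)+k\Gamma_\omega(h_z)>L .$$
Choose $0<\rho_1<\Gamma_\omega(h_y)$ and $0<\rho_2<\Gamma_\omega(h_z)$ with $\Lambda\rho_1+k\rho_2=L$.

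For either kernel, $\|(h*\psi)'\|_\infty\le(|h(0)|+\|h'\|_{L^1})\|\psi\|_\infty$. Also $\varrho_\omega(t,s)\ge2(t-s)/\pi$ when $0<t-s\le\pi/\omega$. The quotient defining $\Gamma_\omega$ is thus Lipschitz in $\varphi$, uniformly in $(t,s)$. Take a sufficiently fine finite net $\varphi_1,\dots,\varphi_n$ of $\mathcal K_\omega$, and put $\Phi=(\varphi_1,\dots,\varphi_n)$. In the maximum norm of $\mathbb R^n$,
$$\|(h_y*\Phi)(t)-(h_y*\Phi)(s)\|\ge\rho_1\varrho_\omega(t,s),\qquad\|(h_z*\Phi)(t)-(h_z*\Phi)(s)\|\ge\rho_2\varrho_\omega(t,s).$$
By periodicity and symmetry, these inequalities hold for all $t,s$.

Apply Lemma 4.4 with $e_1=\rho_1\Phi$ and $e_2=\rho_2\Phi$, so that $w=\Phi$. The resulting solution is periodic and nonconstant. Since $T$ has bounded range, Brouwer's theorem gives a fixed point of $(\mathrm{Id}+2\lambda A)^{-1}\circ T$. This point belongs to $S$. The two equivalences follow from Theorem 4.1. ∎

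### 4.5 Comparison with the Hilbert case

Condition (C) implies (1.1), and the implication is strict. Leaving the setting of [1] has three effects:

- The ordering $\beta_b\le\beta_f$ becomes necessary.
- The lower bound on $\lambda$ becomes linear in the mismatch $\beta_f-\beta_b$, instead of quadratic.
- The estimate $\int_0^\infty\|\dot x\|^2dt<+\infty$ fails for some data at every parameter value satisfying (C), by Theorem 4.2.

Our examples use general accretive operators. They make no claim about the optimality of (1.1) for gradients on a Hilbert space.

## 5 A discrete counterpart: the Krasnosel'skii–Mann iteration

For $A=0$ and $\beta_b=\beta_f=1/\gamma$, the second line of (3.1) reads $y'=k(Ty-y)$. Its explicit discretization is the Krasnosel'skii–Mann iteration
$$x_{n+1}=(1-\alpha)x_n+\alpha Tx_n,\qquad 0<\alpha<1 .$$
Define
$$\kappa_n(\alpha)=\sqrt{n\alpha(1-\alpha)}\ \sup\|x_n-Tx_n\| .$$
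The supremum is over all nonexpansive self-maps of convex sets of diameter at most $1$ in normed spaces, and over all starting points.

By [6, Theorems 2.1 and 2.4], this is the quantity with the same name in [6]. Bravo and Cominetti ask whether it converges as $n\to\infty$. They report computations suggesting the value $\sqrt{2/(3\pi)}$ for $\alpha=\frac12$, consistent with an earlier observation of Baillon and Bruck.

**Theorem 5.1.** *For $0<\alpha<1$, let $\Sigma(\alpha)$ be the finite sum $\sum_{i,j\ge1}\big((1-\alpha)^i+(1-\alpha)^j-1\big)_+$. Then*
$$\lim_{n\to\infty}\kappa_n(\alpha)=\Big[\pi\Big(2-\alpha-\frac{\alpha^2}{1-\alpha}\,\Sigma(\alpha)\Big)\Big]^{-1/2}.$$
*In particular, the limit is $1/\sqrt{\pi(2-\alpha)}$ for $\alpha\ge\frac12$.*

**Proof.** Let $\xi$ be geometric, with $\mathbb P(\xi>i)=(1-\alpha)^i$ for integers $i\ge0$. Its mean is $m=1/\alpha$. In the antithetic coupling, $\mathbb E[(\xi-1)(\tilde\xi-1)]=\Sigma(\alpha)$. Hence
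$$V(\xi)=\frac{2(1-\alpha)(2-\alpha)}{\alpha^2}-2\Sigma(\alpha).$$
We work with diameter $2$. Since $x_{n+1}-x_n=\alpha(Tx_n-x_n)$, it suffices to prove that
$$\sqrt n\,\sup\|x_{n+1}-x_n\|\longrightarrow\sqrt{\frac{8m}{\pi V(\xi)}}.\tag{5.1}$$

**Upper bound.** Put $e(j)=Tx_j$ for $j\ge0$, and $e(j)=x_0$ for $j<0$. Then $x_n=\mathbb E\,e(n-\xi)$. For integers $t\ge s$, define $d(t,s)=\|x_t-x_s\|$ if $s\ge0$, and $d(t,s)=2$ otherwise. By nonexpansiveness, (4.2) holds for every coupling with $\xi-\tilde\xi\le\delta:=t-s$.

For $\delta\le\delta_0$, take $\tilde\xi=\xi-\delta$ when $\xi>\delta$, and an independent copy of $\xi$ otherwise. Then (a) holds with $c_0=(1-\alpha)^{\delta_0}$. For $\delta>\delta_0$, use the truncated antithetic coupling from the proof of Theorem 4.1. Applying Lemma 4.2 with $\mathbb T=\mathbb Z$, and then letting $\delta_0\to+\infty$, gives the upper bound in (5.1).

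**Lower bound.** Take $\sigma^2>V(\xi)/m$ in Lemma 4.3. In $\ell^\infty(\mathcal K)$, put
$$e(n)=(\varphi(n))_{\varphi\in\mathcal K},\qquad x_n=\mathbb E\,e(n-\xi).$$
Then $x_{n+1}=(1-\alpha)x_n+\alpha e(n)$. For some $n_0$ and all integers $t>s\ge n_0$, (4.6) gives
$$\|x_t-x_s\|\ge\varrho(t,s)\ge\|e(t)-e(s)\| .$$
Thus $Tx_n=e(n)$, for $n\ge n_0$, extends coordinatewise to a nonexpansive self-map of $[-1,1]^{\mathcal K}$. Its iterates starting from $x_{n_0}$ satisfy
$$\|x_{n+1}-x_n\|\ge\varrho(n+1,n)\sim\frac\ell{2\sqrt n}.$$
Letting $u_0\downarrow0$ in (4.5), and then $\sigma^2\downarrow V(\xi)/m$, proves (5.1). ∎

For $\alpha=\frac12$, the limit is $\sqrt{2/(3\pi)}$, the value suggested by the computations in [6].

## 6 Illustrations

**Example 6.1.** The experiments of [1, Example 6.1] use $\gamma=0.9$, $\lambda=5$, $\beta_f=2$ and $\beta_b\in\{1,2,3\}$. All three choices satisfy (1.1). For arbitrary norms, our results give the following table, to which we add $\beta_b=0$.

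| $\beta_b$ | Condition (C) | Worst case |
|---|---|---|
| $0$ | holds | $C_*\approx0.887$ |
| $1$ or $2$ | holds | $C_*=3/(2\sqrt\pi)\approx0.846$ |
| $3$ | fails | periodic orbit in some $(\mathbb R^n,\lVert\cdot\rVert_\infty)$ |

**Example 6.2.** Let $F\in\mathcal C^1(\mathbb R;\mathbb R^N)$ with $F(0)=0$. The entropy realization of $v\mapsto\operatorname{div}F(v)$ is m-accretive in $L^1(\mathbb R^N)$ and vanishes at $0$ [12]. For $\gamma,\beta>0$ with $\gamma\beta>1$, consider
$$v_{tt}+\gamma v_t+\operatorname{div}F(v+\beta v_t)=0 ,$$
with solutions understood in the sense of Definition 3.1. Theorem 4.1, applied with $T=\mathrm{Id}$ and $\beta_b=\beta_f=\beta$, gives
$$\limsup_{t\to+\infty}\sqrt t\,\|v_t(t)\|_{L^1}\le\sqrt{\frac{2\gamma}{\pi(\gamma\beta-1)}}\ \max\big\{\|v(0)\|_{L^1},\ \|v(0)+\beta v_t(0)\|_{L^1}\big\}.$$
The constant does not depend on the flux or on the dimension.

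## References

[1] Adly, S., Attouch, H., Vo, V.N. Convergence of inertial dynamics driven by sums of potential and nonpotential operators and with implicit Newton-like damping. Preprint.

[2] Alecsa, C.D., László, S.C., Pinta, T. An extension of the second order dynamical system that models Nesterov's convex gradient method. Appl. Math. Optim. **84**, 1687–1716 (2021).

[3] Attouch, H., Maingé, P.-E. Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects. ESAIM Control Optim. Calc. Var. **17**, 836–857 (2011).

[4] Baillon, J.-B., Bruck, R.E. The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, 51–81. Dekker (1996).

[5] Barbu, V. Nonlinear Differential Equations of Monotone Types in Banach Spaces. Springer (2010).

[6] Bravo, M., Cominetti, R. Sharp convergence rates for averaged nonexpansive maps. Israel J. Math. **227**, 163–188 (2018). arXiv:1606.05300.

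[7] Bravo, M., Cominetti, R., Lee, J. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996 (2026).

[8] Bravo, M., Cominetti, R., Pavez-Signé, M. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. Math. Program. **175**, 241–262 (2019).

[9] Bruck, R.E. A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. Israel J. Math. **32**, 107–116 (1979).

[10] Clément, Ph., Nohel, J.A. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. SIAM J. Math. Anal. **12**, 514–535 (1981).

[11] Cominetti, R., Soto, J.A., Vaisman, J. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014).

[12] Crandall, M.G. The semigroup approach to first order quasilinear equations in several space variables. Israel J. Math. **12**, 108–132 (1972).

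[13] Goujaud, B., Taylor, A., Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023).

[14] Ishikawa, S. Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc. Amer. Math. Soc. **59**, 65–71 (1976).

[15] Lee, J., Woo, S., Ryu, E.K. M-duality in fixed-point problems for general normed spaces. arXiv:2609.08151 (2026).

[16] Polyak, B.T. Some methods of speeding up the convergence of iteration methods. U.S.S.R. Comput. Math. Math. Phys. **4**, 1–17 (1964).

[17] Villani, C. Topics in Optimal Transportation. American Mathematical Society (2003).
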